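\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\AG}{\mathcal{A}}
\newcommand{\FI}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Inst}{\operatorname{Inst}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\DGS}{\texttt{DGS}}
\newcommand{\pt}{\smallskip\noindent$\blacktriangleright$\ }
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\title{Gap-Free and Time-Independent Regret\\ for Matching Markets with Two Interviews}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
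Interviews give time-independent regret in bandit matching markets, but the known bounds grow as $\Delta^{-2}$ in the preference gap $\Delta$ and say nothing near ties. We remove the gap by letting the match depend on what the interviews reveal. There are $n$ agents and $m\ge n$ firms, and both sides learn. Rewards lie in $[0,1]$, and are independent across pairs and nonnegatively dependent within a pair. An interview predicts the current round's reward with known strength $\rho\in(0,1]$. Regret is the cumulative subsidy needed to make each round stable ex ante, that is, in expectation before its interviews are held. With two interviews per agent per round we obtain regret $O(n^2m^2/\rho)$ on every instance, ties included, and for every horizon. Almost surely, all but finitely many rounds are exactly stable in this sense. The algorithm runs Gale--Shapley with capacity two, after giving each pair an optimistic and a pessimistic copy. A decentralized version loses only logarithmic factors in $n$, $m$ and $1/\rho$. It uses vacancy feedback, deferral, public coins and one public bit per round. The dependence on $\rho$ is optimal. Worst-case regret is $\Omega(\sqrt T)$ if interviews do not affect the current match, if only one interview is allowed, or if no message passes between the interviews and the applications.
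\end{abstract}

\section{Introduction}\label{sec:intro}

In a bandit matching market, agents and firms learn their preferences while they are being matched, and the goal is a stable outcome~\cite{GS62,LMJ20,LRMJ21,KL23}. Mirfakhar, Wang, Xu, Beyhaghi and Hajiesmaili~\cite{MWXBH26} added cheap pre-match interviews to this model. They showed that a constant number of interviews per agent per round makes regret independent of the horizon $T$. In general markets, their bounds are $O(nm^2\Delta^{-2})$ with a central allocator and $O(n^4m^2\Delta^{-2})$ with decentralized vacancy feedback.

\head{What time-independent bounds leave open.}
The factor $\Delta^{-2}$ is the time needed to tell two similar partners apart. Similar partners are common, and for any horizon there are markets on which these bounds exceed $T$. The standard gap-free alternative measures how far each round is from being stable. For this measure the known guarantee is $\tilde O(\sqrt T)$~\cite{JWWJS21}. Extra samples alone cannot improve that rate, since estimation errors of order $1/\sqrt t$ create blocking pairs with margins of the same order.

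An interview has a second use, however. It says something about the match that is about to be made, so a participant with two interviews can take the one that went better. For a single learner, this \emph{option value} yields constant regret with no dependence on gaps~\cite{BGIKM23,Guan26}. The algorithms of~\cite{MWXBH26} fix each application before the interviews, and that paper lists reward-adaptive applications, with a suitable stability notion, as an open direction.

\head{Model at a glance.}
In each round every agent interviews at most two firms, and a matching of interviewed pairs is then formed. A parameter $\rho$ says how well an interview predicts that round's reward. A pair \emph{blocks} if both members would gain in expectation by skipping the round's interviews and matching with each other. The instability of a round is the least total subsidy that removes all blocking pairs, and regret is its sum over time. Instability is nonnegative, so good rounds cannot compensate for bad ones.

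\head{A guiding question and technical challenges.}
\emph{Can a two-sided market learn to be stable at a total cost that depends only on its size and on the quality of its interviews?} There are two obstacles. (1) \emph{One participant's option is another's loss.} An agent who takes the firm that interviewed better leaves one firm vacant and displaces somebody at the other. These losses can be much larger than the estimation error, and they create new blocking pairs. (2) \emph{Option value can be arbitrarily small.} Rewards that are nearly deterministic offer little choice, and their rare deviations take a long time to observe. A uniform bound must handle every noise scale without losing a factor $\log T$.

\begin{table}[t]
\centering\small
\caption{Summary of results. The last column applies to markets without ties. $\tilde O$ hides logarithms of $n$, $m$, $1/\rho$ and $1/\Delta$, never of $T$. Theorem~\ref{thm:lower} assumes $T\ge m\ge32$.}
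\label{tab}
\begin{tabular}{@{}llll@{}}
\toprule
Setting & Theorem & Worst-case regret & Agent-optimal stable regret\\
\midrule
Centralized & \ref{thm:cent} & $O(n^2m^2/\rho)$ & $\tilde O(m\Delta^{-2})$\\
Decentralized & \ref{thm:dec} & $\tilde O(n^2m^2/\rho)$ & $\tilde O(m\Delta^{-2})$\\
\midrule
Any algorithm with two interviews & \ref{thm:lower} & $\Omega(\min\{nm/\rho,\,n\sqrt{mT}\})$ & \\
Match ignores the current interviews & \ref{thm:lower} & $\Omega(n\sqrt{mT})$ & \\
One interview ($n=1$) & \ref{thm:lower} & $\Omega(\sqrt{mT})$ & \\
No message within a round ($n=m=2$) & \ref{thm:silent} & $\Omega(\sqrt T)$ & \\
\bottomrule
\end{tabular}
\end{table}

\head{Contributions.}
We answer the question affirmatively for $\rho>0$, under the dependence assumptions of Section~\ref{sec:model}. Table~\ref{tab} summarizes the bounds.

\pt\emph{Regret that depends on neither gaps nor the horizon.} Our centralized algorithm has regret $O(n^2m^2/\rho)$ in every market (Theorem~\ref{thm:cent}). It needs no lower bound on gaps or variances and no structure on preferences. To our knowledge, this is the first worst-case bound below $\sqrt T$ for learning stability in general two-sided markets. When there are no ties, the same algorithm also reaches the agent-optimal stable matching, with time-independent regret in the sense of~\cite{MWXBH26}.

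\pt\emph{Exact stability from inexact estimates.} We give every pair two copies, one scored optimistically and one pessimistically, and run Gale--Shapley with capacity two. The result splits into two matchings. Each agent interviews its two partners, and a random participant picks one of the matchings. If every estimation error is at most a small multiple of the corresponding noise level, the round is \emph{exactly} stable ex ante (Lemma~\ref{lem:round}). Near-ties therefore never have to be resolved.

\pt\emph{Decentralized learning.} With public vacancy feedback, deferral, public coins and a one-bit announcement per round, the participants obtain the same guarantees up to logarithmic factors (Theorem~\ref{thm:dec}). A lazy update rule keeps the expected number of coordination phases bounded at all noise scales.

\pt\emph{What is necessary.} For a fixed market size with $m\ge32$, the minimax regret is $\Theta(\min\{\sqrt T,1/\rho\})$. A second interview is necessary, as is some message between the interviews and the applications (Appendix~\ref{app:opt}). The change of performance measure is also forced: regret against a stable partner is linear in $T$ in the worst case (Section~\ref{sec:model}).

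\section{Model and Preliminaries}\label{sec:model}

There are $n$ agents $\AG$ and $m\ge n$ firms $\FI$, together called \emph{participants}. For a participant $i$, the letters $j,g,h$ denote participants on the other side. In round $t$, each pair $(a,f)$ has \emph{impressions} $X_{a,f}(t),X_{f,a}(t)\in[0,1]$, with unknown means $u_{a,f},u_{f,a}$. Ties are allowed.

The vectors $(X_{a,f}(t),X_{f,a}(t))$ are independent across pairs and rounds, and their laws do not depend on $t$. Within a pair we assume
\begin{equation}\label{eq:pqd}
\operatorname{Cov}\bigl(\phi(X_{a,f}),\psi(X_{f,a})\bigr)\ge0\quad\text{for all bounded nondecreasing }\phi,\psi .
\end{equation}
This covers independent impressions, and also a common match quality seen by both sides.

\head{Decision process.} Each round has three stages.

\pt\emph{Interview.} Each agent interviews at most two firms. Each member of an interviewed pair sees its own impression.

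\pt\emph{Application.} Each agent applies to at most one interviewed firm. Each firm hires one applicant or \emph{defers}, staying vacant. These decisions may depend on the current impressions.

\pt\emph{Reward and feedback.} If $i$ is matched to $j$, its reward is $X_{i,j}(t)$ with probability $\rho$, and an independent draw from the same distribution otherwise. Unmatched participants get $0$. The set $\mathcal V(t)$ of vacant firms is then made public.

\smallskip
For $\rho=0$ an interview is only a free sample. For $\rho=1$ it reveals the reward, as a probe does in~\cite{BGIKM23}. Our upper bounds use only that the reward has conditional mean $(1-\rho)u_{i,j}+\rho X_{i,j}(t)$. The algorithms know $\rho$; a positive lower bound can be used in its place.

\head{Instability and regret.}
Let $U_i(t)$ be the expected reward of $i$ in round $t$, given the entire history before that round. The pair $(a,f)$ \emph{blocks} if $u_{a,f}>U_a(t)$ and $u_{f,a}>U_f(t)$.

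\begin{definition}\label{def:inst}
The \emph{instability} $\Inst(U)$ is the least value of $\sum_i\sigma_i$ over subsidies $\sigma\ge0$ such that every pair $(a,f)$ satisfies
\[
U_a+\sigma_a\ge u_{a,f}\qquad\text{or}\qquad U_f+\sigma_f\ge u_{f,a}.
\]
The \emph{regret} is $R(T)=\E\sum_{t\le T}\Inst(U(t))$.
\end{definition}

For a matching fixed before the round, this is the Subset Instability for non-transferable utility of~\cite{JWWJS21}. For a lottery over matchings, $\Inst=0$ is the cardinal stability of~\cite{CFKV19}. We always have $0\le\Inst\le n$, since a subsidy of $1$ to each agent suffices. The notion is ex ante. It does not say that no pair wishes to deviate after seeing the impressions.

\head{Regret against a stable partner.}
Let $\Delta_i$ be the least difference between two of the means $u_{i,\cdot}$, and let $\Delta=\min\{1,\min_i\Delta_i\}$. If $\Delta>0$, let $\mu^*$ be the agent-optimal stable matching. The \emph{optimal stable regret} $\overline R_a(T)$ is $Tu_{a,\mu^*(a)}$ minus the expected total reward of $a$.

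This quantity has no gap-free bound, for any $\rho$ and any number of interviews (compare~\cite{LMJ20,LMMP24}). Take $n=m=2$, and let both agents receive $1$ from $f_1$ and $0$ from $f_2$. Give $f_1$ Bernoulli impressions, with mean $\frac12+\delta$ for one agent and $\frac12$ for the other. The unique stable matching gives $f_1$ to the favored agent. As $\delta\to0$ with $T$ fixed, the two choices of favored agent become indistinguishable. In one of them, that agent's regret is at least $T/2-o(1)$.

\subsection{Double Matchings}

\begin{example}[Choice can replace estimation]
Let $n=m=2$ and $\rho=1$, with independent impressions. Both firms prefer $a_1$. Her impressions of the two firms are Bernoulli with means very close to $\frac12$. Either fixed matching is blocked if it gives $a_1$ her slightly worse firm. Suppose instead that $a_1$ takes the firm that interviews better and $a_2$ takes the other. Then $a_1$ expects about $\frac34$, so she joins no blocking pair. Each firm gets an agent at least as good as $a_2$, so no firm blocks with $a_2$. The round is stable although nobody knows which firm $a_1$ prefers.
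\end{example}

In a general market we must decide who gets a choice, and between which partners. Replace each pair $(a,f)$ by two \emph{copies}, $(a,f)^+$ and $(a,f)^-$. We write $j^+,j^-$ for the copies of the pair $\{i,j\}$ as seen by $i$. A \emph{ranking} of $i$ is a strict order on its copies that puts each $j^+$ above $j^-$. A ranking is \emph{true} if the two copies of each partner are adjacent and the partners appear in order of decreasing mean.

Given rankings, \emph{double Gale--Shapley} (\DGS) repeats the following step until nothing is rejected. Each agent offers her two highest copies that have not been rejected, or all of them if fewer remain. Each firm keeps its two highest offers and rejects the others. Let $S$ be the final set of kept copies. We say that $i$ \emph{refuses} a copy $e\notin S$ if $i$ holds two copies in $S$ and ranks both above $e$. Let $Q$ be the set of participants that hold two copies.

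\begin{lemma}\label{lem:dgs}
The output of \DGS{} has the following properties.
\begin{enumerate}
\item[(i)] Every copy outside $S$ is refused by one of its endpoints.
\item[(ii)] If $(a,f)^-\in S$, then $(a,f)^+\in S$.
\item[(iii)] $\AG\subseteq Q$ and $|Q|\le2n$. The set $S$ splits into two matchings $M^0,M^1$, each of which matches every member of $Q$.
\item[(iv)] Changing the rankings of participants outside $Q$ does not change $S$.
\item[(v)] If $\Delta>0$ and all rankings are true, then $M^0=M^1=\mu^*$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:aux}. We fix a deterministic rule for the split in (iii). A pair with both copies in $S$ belongs to both matchings.

\subsection{Algorithmic Paradigms and Preliminaries}

A \emph{centralized} algorithm sees all impressions from the interviews held and directs all participants. In our \emph{decentralized} algorithm, each participant knows $n,m,\rho$ and its own index. It sees its own interviews and applications, the vacancy sets, and public random coins. One participant may also announce one bit between the interview and application stages. Participants follow the prescribed algorithm.

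Both algorithms play rounds as in Algorithm~\ref{alg:round}. In the $\ell$th exploration round, the round-robin firm of agent $a_i$ is $f_{1+((i+\ell)\bmod m)}$.

\begin{algorithm}[t]
\caption{One round, given $M^0$, $M^1$ and $Q$}\label{alg:round}
\begin{algorithmic}[1]
\State Toss a public fair coin
\If{heads} \Comment{exploration round}
  \State Each agent $a$ interviews $M^0(a)$ and her round-robin firm; set $z\gets0$
\Else \Comment{choice round}
  \State Each agent $a$ interviews $M^0(a)$ and $M^1(a)$
  \State Draw $p$ uniformly from $Q$, using public coins
  \State $p$ announces $z=0$ if $X_{p,M^0(p)}\ge X_{p,M^1(p)}$, and $z=1$ otherwise
\EndIf
\State Each agent $a$ applies to $M^z(a)$ and is hired
\end{algorithmic}
\end{algorithm}

\head{Estimators.}
With $X'$ an independent copy of $X$, define
\[
s_{i,j}=\E|X_{i,j}-X'_{i,j}|,\qquad \kappa=\frac{\rho}{32n},\qquad r_{i,j}=\kappa s_{i,j}.
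\]
An \emph{epoch} ends after every $2m$ exploration rounds. It has at least $2m$ rounds, and $4m$ in expectation regardless of the past. Its round-robin interviews give each ordered pair $(i,j)$ two fresh impressions, and only these are used for estimation. After $N$ epochs, with impressions $x_1,\dots,x_{2N}$, put
\[
\hat u_{i,j}(N)=\frac1{2N}\sum_{\ell=1}^{2N}x_\ell,\qquad
\hat r_{i,j}(N)=\frac\kappa N\sum_{\ell=1}^N|x_{2\ell-1}-x_{2\ell}|.
\]
The \emph{scores} of the copies $j^\pm$ are $\hat u_{i,j}\pm\hat r_{i,j}$. Their error is
\[
e_{i,j}(N)=|\hat u_{i,j}-u_{i,j}|+|\hat r_{i,j}-r_{i,j}|=\max_\pm\bigl|(\hat u_{i,j}\pm\hat r_{i,j})-(u_{i,j}\pm r_{i,j})\bigr|.
\]
The radius $\hat r_{i,j}$ does not shrink to zero as a confidence radius would. It estimates how much error the option value can absorb.

Let $b_N=\sqrt{\ln(4mN)/N}$. Participant $i$ is \emph{separated} at $N$ if its means $\hat u_{i,\cdot}(N)$ are pairwise more than $4b_N$ apart. A separated participant ranks its partners by $\hat u$, with the two copies of each partner adjacent. Any other participant ranks its copies by decreasing score, breaking ties by a fixed rule that puts $j^+$ above $j^-$. Separation is needed only for the guarantees on $\overline R_a$.

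\section{Centralized Learning}\label{sec:cent}

The centralized algorithm uses arbitrary rankings in the first epoch. After each epoch it forms the rankings above from the current estimates, runs \DGS, and plays Algorithm~\ref{alg:round} throughout the next epoch.

\begin{theorem}\label{thm:cent}
In every market of Section~\ref{sec:model}, with $\rho\in[0,1]$, the centralized algorithm satisfies, for all $T$,
\[
R(T)\le5nm+\min\Bigl\{\frac{1024\,n^2m^2}{\rho},\ 32\,nm^{3/2}\sqrt T\Bigr\}.
\]
If $\rho>0$, then almost surely $\Inst(U(t))=0$ for all large $t$. If $\Delta>0$, then the expected number of rounds whose matching is not $\mu^*$, and hence each $\overline R_a(T)$, is $O(m\Delta^{-2}\log(2m/\Delta))$.
\end{theorem}

\begin{proof}[Proof Sketch]
The first step shows that anyone with two different partners gains a definite amount over the worse of them.

\begin{lemma}\label{lem:option}
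In Algorithm~\ref{alg:round}, let $i\in Q$, $g=M^0(i)$ and $h=M^1(i)$. If $g=h$, then $U_i=u_{i,g}$. Otherwise
$U_i\ge\min\{u_{i,g},u_{i,h}\}+2r_{i,g}+2r_{i,h}$.
\end{lemma}

The second step shows that this gain is exactly what \DGS{} needs.

\begin{definition}\label{def:acc}
A ranking of $i$ is \emph{$\eta$-accurate}, for $\eta\ge0$, if there are numbers $w^\pm_j$, weakly decreasing along the ranking, such that $|w_j^\pm-(u_{i,j}\pm r_{i,j})|\le r_{i,j}+\eta$ for all $j$ and both signs.
\end{definition}

\begin{lemma}\label{lem:round}
Suppose $M^0,M^1$ come from \DGS{} and the ranking of each $i$ is $\eta_i$-accurate. Then Algorithm~\ref{alg:round} has $\Inst(U)\le2\sum_i\eta_i$.
\end{lemma}

Each pair thus costs only the part of its error $e_{i,j}(N)$ that exceeds $r_{i,j}$. Impressions with spread $s$ have variance at most $s$, while the tolerance is $\kappa s$. By a classical bound on the maximum of a random walk, the total expected excess is $O(s/(\kappa s))=O(1/\kappa)$. The noise scale cancels, and no gap appears. Appendix~\ref{app:cent} has the full proofs.
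\end{proof}

\section{Decentralized Learning}\label{sec:dec}

Without an allocator, recomputing $M^0,M^1$ takes many rounds, each of which may be unstable. Doing so after every epoch would give linear regret, and doing so at doubling times would cost a factor $\log T$. We therefore let each participant keep its old scores for as long as they remain close enough.

\subsection{Lazy Scores}

For $k\ge0$, \emph{stage} $k$ consists of epochs $2^k+1,\dots,2^{k+1}$ and uses the estimates at $N=2^k$. Participant $i$ stores two scores $w^\pm_{i,j}$ for each $j$. At stage $0$ it sets them to $\hat u_{i,j}\pm\hat r_{i,j}$. At the start of stage $k\ge1$, it \emph{refreshes} both to the current values exactly when
\begin{equation}\label{eq:lazy}
\max_\pm\bigl|w_{i,j}^\pm-(\hat u_{i,j}\pm\hat r_{i,j})\bigr|>\tfrac12\hat r_{i,j}+2^{-k}.
\end{equation}
Its ranking for the stage is formed as before, using the stored scores if it is not separated.

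\subsection{Coordination with Vacancy-Only Feedback}

As in~\cite{MWXBH26}, an unexpected vacancy calls for coordination. In Algorithm~\ref{alg:round} exactly $m-n$ firms are vacant. A member of $Q$ can raise an \emph{alarm} by not applying, if it is an agent, or by deferring, if it is a firm. It is matched in both $M^0$ and $M^1$, so the alarm forces $|\mathcal V(t)|>m-n$. Firms outside $Q$ may be unable to signal, but by Lemma~\ref{lem:dgs}(iv) they do not need to.

An alarm starts an \emph{updating phase}, in which all rankings are broadcast through vacancies. First, agent $a_i$ sends $2m\lceil\log_22m\rceil$ bits by applying or not applying to $f_i$, which hires any applicant. All agents do this in parallel. Next, the firms are taken in $\lceil m/n\rceil$ groups of at most $n$. Distinct agents apply to the firms of a group, and each firm sends $2n\lceil\log_22n\rceil$ bits by hiring or deferring. In these rounds an agent interviews the firm to which she is assigned. The phase lasts $O(m\log2m)$ rounds.

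\begin{algorithm}[t]
\caption{Decentralized learning (participant $i$)}\label{alg:dec}
\begin{algorithmic}[1]
\State Treat a fixed default profile of rankings as broadcast; compute $M^0,M^1,Q$ by \DGS
\State Play Algorithm~\ref{alg:round} for one epoch
\For{$k=0,1,2,\dots$}
  \State Initialize or refresh the stored scores by~\eqref{eq:lazy}, and form the ranking for stage $k$
  \If{$i\in Q$ and this ranking differs from the last one $i$ broadcast}
    \State Raise an alarm in the first round of the stage
  \EndIf
  \If{more than $m-n$ firms are vacant in that round}
    \State Discard the round, run an updating phase, and recompute $M^0,M^1,Q$ by \DGS
  \EndIf
  \State Play Algorithm~\ref{alg:round} until the $2^k$ epochs of the stage are complete
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:dec}
In every market of Section~\ref{sec:model}, with $\rho\in(0,1]$, Algorithm~\ref{alg:dec} satisfies, for all $T$,
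\[
R(T)=O\Bigl(n^2m^2\Bigl(\frac1\rho+\log(2m)\log\frac{2n}\rho\Bigr)\Bigr).
\]
If $\Delta>0$, then also $\overline R_a(T)=O(m\Delta^{-2}\log^2(2m/\Delta))$ for every agent $a$.
\end{theorem}

\begin{proof}[Proof Sketch]
Consider a pair with spread $s$. While $2^k\ll1/s$, its estimates are unlikely to have moved by $2^{-k}$. Once $2^k\gg1/(\kappa^2s)$, they are unlikely to be wrong by a constant fraction of $r$. Refreshes are thus confined, in expectation, to $O(\log(1/\kappa))$ stages, wherever those stages lie. The stale scores add only $O(1/\kappa)$ to the total excess error of the pair. Lemma~\ref{lem:round} then applies. Appendix~\ref{app:dec} has the full proof.
\end{proof}

\head{Conclusion.}
When interviews carry information about the current match, learning to be stable has a bounded total cost on all instances. Two interviews and one public bit per round suffice, and neither the second interview nor the message can be dropped. Appendices~\ref{app:opt}, \ref{app:rel} and~\ref{app:fut} cover optimality, related work and open questions.

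\appendix

\section{General Lemmas for the Regret Analysis}\label{app:aux}

We write $(x)_+=\max\{x,0\}$.

\subsection{Proof of Lemma~\ref{lem:dgs}}

A kept offer is made again in the next step. Hence a firm that holds two copies always holds two afterwards, and its second-best copy can only improve.

(i) Suppose a copy outside $S$ was rejected. Then its firm ends with two better copies. If it was never rejected, its agent does not offer it in the last step, so she holds two better copies.

(ii) Both endpoints rank $(a,f)^+$ above $(a,f)^-$. If the latter is in $S$, neither endpoint can refuse the former, so (i) applies.

(iii) Suppose agent $a$ holds fewer than two copies. Then every firm has a copy with $a$ outside $S$, and must refuse it. This gives $|S|=2m\ge2n$, although $|S|<2n$. So all agents are in $Q$, $|S|=2n$, and at most $n$ firms are in $Q$. The bipartite multigraph $S$ has maximum degree two, so it consists of paths and even cycles. Coloring their edges alternately gives $M^0$ and $M^1$.

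(iv) A firm outside $Q$ never receives two offers in one step. Its ranking is never consulted.

(v) Suppose some copy of a pair $(a,f)\in\mu^*$ is rejected, and take the first step in which this happens. Firm $f$ keeps two better copies. One of them belongs to an agent $b\ne a$, so $f$ prefers $b$ to $a$. Agent $b$ offers that copy while both copies of $\mu^*(b)\neq f$ are unrejected, so $b$ prefers $f$ to $\mu^*(b)$. Then $(b,f)$ blocks $\mu^*$, a contradiction. Hence each agent weakly prefers $M^z$ to $\mu^*$, for $z=0,1$.

Now let $(a,f)\notin M^z$. By (ii), $(a,f)^-\notin S$, so one endpoint refuses it. That endpoint prefers its partner in $M^z$ to the other endpoint. Thus $M^z$ is stable, and agent-optimality gives $M^z=\mu^*$.\qed

\subsection{Estimation Errors}

We use two classical facts. Let $\xi_1,\xi_2,\dots$ be i.i.d.\ with mean $0$ and variance $v<\infty$, let $W_N=\xi_1+\dots+\xi_N$, and let $\varepsilon>0$. Spitzer's identity~\cite{Spi56} and Kingman's bound~\cite{Kin62} state, respectively, that
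\begin{equation}\label{eq:sk}
\sum_{N\ge1}\frac1N\,\E(W_N-N\varepsilon)_+=\E\sup_{N\ge0}(W_N-N\varepsilon)\le\frac{v}{2\varepsilon}.
\end{equation}

\begin{lemma}\label{lem:est}
Fix an ordered pair and drop its subscripts. Let $e^*=\sup_Ne(N)$.
\begin{enumerate}
\item[(a)] If $\kappa,\lambda>0$, then $\sum_{N\ge1}\E(e(N)-\lambda r)_+\le2/(\lambda\kappa)$.
\item[(b)] $\E\,e(N)^2\le2s/N$.
\item[(c)] For $x>0$, $\Pr(e^*>x)\le2s/x$, and $\E(e(N)-x)_+$ is nonincreasing in $N$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $s=0$, the impressions are constant and $e(N)=0$. Assume $s>0$. The score $\hat u\pm\hat r$ is the average of $N$ independent copies of
\[
Z^\pm=\tfrac12(X+X')\pm\kappa|X-X'|,
\]
whose mean is $u\pm r$. Since $\kappa\le\frac12$, the variable $Z^\pm$ lies between $X$ and $X'$. Therefore
\[
\operatorname{Var}Z^\pm\le\E(X-u)^2+\E(X'-u)^2=\E(X-X')^2\le s.
\]
This gives (b). For (a), bound $(e(N)-\lambda r)_+$ by the sum of four one-sided terms, two for each score. By~\eqref{eq:sk} with $\varepsilon=\lambda\kappa s$, the expectations of each term sum to at most $1/(2\lambda\kappa)$.

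Sample means form a reverse martingale, and $e(N)$ is a norm of a centered vector of sample means. So $e(N)$ and $(e(N)-x)_+$ are reverse submartingales, which gives the monotonicity in (c). Doob's inequality gives $\Pr(e^*>x)\le\E e(1)/x$. Finally, $\E|X-u|\le s$ by Jensen's inequality, so $\E e(1)\le s+2\kappa s\le2s$.
\end{proof}

Call $N$ \emph{good} if $|\hat u_{i,j}(N)-u_{i,j}|\le b_N$ for all ordered pairs, and \emph{bad} otherwise. By Hoeffding's inequality,
\begin{equation}\label{eq:bad}
\Pr(N\text{ is bad})\le2nm\cdot2(4mN)^{-4}\le N^{-4}/64.
\end{equation}
At a good $N$, the triangle inequality gives
\begin{equation}\label{eq:sep}
\Delta_i>6b_N\ \Longrightarrow\ i\text{ is separated}\ \Longrightarrow\ \Delta_i>2b_N\text{ and the ranking of $i$ is true}.
\end{equation}
A true ranking is $0$-accurate: take $w_j^\pm=u_{i,j}$. The sequence $b_N$ is decreasing. When $\Delta>0$, let $N_\Delta$ be the least $N$ with $6b_N<\Delta$. Then $N_\Delta=O(\Delta^{-2}\log(2m/\Delta))$.

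\section{Deferred Proofs from Section~\ref{sec:cent}}\label{app:cent}

In the next two proofs we omit the first subscript $i$ when it is clear.

\subsection{Proof of Lemma~\ref{lem:option}}

If $g=h$, then $i$ is matched to $g$ whatever happens, so $U_i=u_g$. Let $g\ne h$. Condition on the past, the coin, and the polled participant $p$ if there is one. The expected reward of $i$ is
\begin{equation}\label{eq:split}
\E\,u_{M^z(i)}+\rho\,\E\bigl[(X_{i,g}-u_g)\one\{z=0\}\bigr]+\rho\,\E\bigl[(X_{i,h}-u_h)\one\{z=1\}\bigr].
\end{equation}
The first term is at least $\min\{u_g,u_h\}$. In an exploration round the other two terms vanish.

Suppose $p\ne i$. If also $p\ne g$, then $z$ is independent of $X_{i,g}$ and the second term is zero. If $p=g$, then $M^1(g)\ne i$ and
\[
\one\{z=0\}=\one\{X_{g,i}\ge X_{g,M^1(g)}\}.
\]
Condition on $X_{g,M^1(g)}$, which is independent of the pair $\{i,g\}$. The indicator is nondecreasing in $X_{g,i}$, so the second term is nonnegative by~\eqref{eq:pqd}. The same argument applies to the third term.

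Suppose $p=i$. Then~\eqref{eq:split} equals
\[
(1-\rho)\,\E\,u_{M^z(i)}+\rho\,\E\max\{X_{i,g},X_{i,h}\}\ \ge\ \min\{u_g,u_h\}+\tfrac\rho2\,\E|X_{i,g}-X_{i,h}|.
\]
Let $G,H$ be the distribution functions of these two independent variables. Then
\[
\E|X_{i,g}-X_{i,h}|-\tfrac12(s_g+s_h)=\int\bigl[G(1-H)+H(1-G)-G(1-G)-H(1-H)\bigr]=\int(G-H)^2\ge0.
\]
So $i$ gains at least $\rho(s_g+s_h)/4$ over $\min\{u_g,u_h\}$ when it is polled. This happens with probability $1/(2|Q|)\ge1/(4n)$. The overall gain is at least $\rho(s_g+s_h)/(16n)=2r_g+2r_h$.\qed

\subsection{Proof of Lemma~\ref{lem:round}}

We show that each pair has an endpoint $i$, with other endpoint $j$, such that $U_i\ge u_{i,j}-2\eta_i$. The subsidies $\sigma_i=2\eta_i$ are then feasible. With $\eta=\eta_i$, accuracy says that for every partner $g$ of $i$,
\[
u_g-\eta\le w_g^+\le u_g+2r_g+\eta,\qquad u_g-2r_g-\eta\le w_g^-\le u_g+\eta.
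\]
We use Lemma~\ref{lem:dgs}(i)--(ii) and Lemma~\ref{lem:option} in each case.

\emph{Both copies of the pair are in $S$.} Then $U_i=u_j$ for either endpoint.

\emph{Exactly one copy is in $S$.} It is the $+$ copy. Let $i$ be an endpoint that refuses $j^-$. It holds $j^+$ and some $g^+$ with $g\ne j$, and $w_g^+\ge w_j^-$. If $u_g\ge u_j$, then $U_i\ge u_j$. Otherwise
\[
U_i\ge u_g+2r_g+2r_j\ge w_g^+-\eta+2r_j\ge w_j^--\eta+2r_j\ge u_j-2\eta.
\]

\emph{Neither copy is in $S$.} Let $i$ be an endpoint that refuses $j^+$. If it holds both copies of one partner $g$, then
\[
U_i=u_g\ge w_g^--\eta\ge w_j^+-\eta\ge u_j-2\eta.
\]
Otherwise it holds $g^+$ and $h^+$ with $g\ne h$, say with $u_g\le u_h$. Then
\[
U_i\ge u_g+2r_g\ge w_g^+-\eta\ge w_j^+-\eta\ge u_j-2\eta.\tag*{\qed}
\]

\subsection{Proof of Theorem~\ref{thm:cent}}

Suppose $N\ge1$ is good. A separated participant has a $0$-accurate ranking by~\eqref{eq:sep}. Any other participant $i$ has an $\eta_i$-accurate ranking with $\eta_i=\max_j(e_{i,j}(N)-r_{i,j})_+$. By Lemma~\ref{lem:round} and the bound $\Inst\le n$, every round of epoch $N+1$ satisfies
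\begin{equation}\label{eq:epoch}
\Inst(U(t))\le n\,\one\{N\text{ is bad}\}+2\sum_{(i,j)}\bigl(e_{i,j}(N)-r_{i,j}\bigr)_+,
\end{equation}
where the sum runs over all $2nm$ ordered pairs. The right side is determined before the epoch begins, and the epoch has conditional expected length $4m$.

By~\eqref{eq:bad}, the first epoch and the bad epochs together cost at most $5nm$. By Lemma~\ref{lem:est}(a) with $\lambda=1$, the remaining terms cost at most
\[
4m\cdot2\cdot2nm\cdot\frac2\kappa=\frac{1024\,n^2m^2}\rho .
\]
Alternatively, only $N\le T/(2m)$ can contribute to $R(T)$, and $\E e_{i,j}(N)\le\sqrt{2/N}$ by Lemma~\ref{lem:est}(b). These terms then cost at most
\[
16nm^2\sum_{N\le T/(2m)}\sqrt{2/N}\le32\,nm^{3/2}\sqrt T.
\]

Let $\rho>0$. If $s_{i,j}=0$, then $e_{i,j}(N)=0$ for all $N$. If $s_{i,j}>0$, then $r_{i,j}>0$ and $e_{i,j}(N)\to0$ almost surely. By~\eqref{eq:bad} and Borel--Cantelli, only finitely many $N$ are bad. So the right side of~\eqref{eq:epoch} is eventually zero.

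Let $\Delta>0$. At every good $N\ge N_\Delta$, all rankings are true by~\eqref{eq:sep}. Lemma~\ref{lem:dgs}(v) then gives $M^0=M^1=\mu^*$ throughout epoch $N+1$. The other epochs contain at most $4m(N_\Delta+1)$ rounds in expectation, and each round adds at most $1$ to $\overline R_a$.\qed

\section{Deferred Proofs from Section~\ref{sec:dec}}\label{app:dec}

Call a round \emph{ordinary} if it is neither an alarm round nor part of an updating phase. Whether a round is ordinary is determined by the history before it. Only ordinary rounds count toward epochs. The impressions used for estimation are therefore still i.i.d., and stage $k$ has $4m2^k$ ordinary rounds in conditional expectation.

\subsection{Refreshes and Stale Scores}

\begin{lemma}\label{lem:lazy}
Fix an ordered pair. Let $d_k=\max_\pm|w^\pm-(u\pm r)|$ be the error of its stored scores during stage $k$. The expected number of refreshes is $O(\log(1/\kappa))$, and
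\[
\sum_{k\ge0}2^k\,\E(d_k-r)_+=O(1/\kappa).
\]
The implied constants are absolute.
\end{lemma}

\begin{proof}
If $s=0$, there are no errors and no refreshes. Let $s>0$, and write $e_k=e(2^k)$. At stage $k$ we have $|\hat r-r|\le e_k$.

\emph{Refreshes.} Suppose the scores are refreshed at stage $k\ge1$ and were last set at stage $\ell<k$. The left side of~\eqref{eq:lazy} is at most $e_\ell+e_k$. Hence
\[
e_\ell+e_k>2^{-k}\qquad\text{and}\qquad e_\ell+e_k>(r-e_k)/2.
\]
It follows that $e^*>2^{-k-1}$ and $\max\{e_\ell,e_k\}>r/5$.

Call a stage $k$ \emph{marked} if $e^*>2^{-k-1}$ and $e_k>r/5$. For the refresh above, either $k$ is marked, or $\ell=0$, or $\ell$ is itself a refresh with $e_\ell>r/5$ and so is marked. Each stage plays the role of $\ell$ at most once. The number of refreshes is therefore at most one plus twice the number of marked stages. By Lemma~\ref{lem:est}(b)--(c),
\[
\Pr(k\text{ is marked})\le\min\Bigl\{1,\ 4s2^k,\ \frac{50}{\kappa^2s2^k}\Bigr\}.
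\]
The terms with $s2^k<1$ and those with $s2^k>\kappa^{-2}$ form geometric series with bounded sums. There are $O(\log(1/\kappa))$ other terms.

\emph{Stale scores.} The stored scores are estimates from some stage, so $d_k\le e^*$. Whether or not~\eqref{eq:lazy} triggers a refresh, we also have
\[
d_k\le e_k+\tfrac12\hat r+2^{-k}\le\tfrac32e_k+\tfrac12r+2^{-k}.
\]
Combining the two bounds,
\begin{equation}\label{eq:stale}
(d_k-r)_+\le\tfrac32\bigl(e_k-r/6\bigr)_++\min\{e^*,2^{-k}\}\,\one\{2^k<4/r\}.
\end{equation}
By the monotonicity in Lemma~\ref{lem:est}(c), and then by part (a),
\[
\sum_k2^k\,\E(e_k-r/6)_+\le2\sum_N\E(e(N)-r/6)_+\le24/\kappa.
\]
For the second term of~\eqref{eq:stale}, Lemma~\ref{lem:est}(c) and $\min\{1,y\}\le\sqrt y$ give
\[
\E\min\{2^ke^*,1\}\le\int_0^1\min\Bigl\{1,\frac{2s2^k}x\Bigr\}dx\le\min\bigl\{1,\,2\sqrt{2s2^k}\bigr\}.
\]
The sum of these bounds over $s2^k<4/\kappa$ is $O(\log(1/\kappa))$.
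\end{proof}

\subsection{Proof of Theorem~\ref{thm:dec}}

Call stage $k$ good or bad according to $N=2^k$.

\emph{Ordinary rounds.} In an ordinary round of any stage, each member of $Q$ has the ranking that it last broadcast. By Lemma~\ref{lem:dgs}(iv), $M^0$ and $M^1$ are thus the output of \DGS{} on the \emph{current} rankings of all participants. So~\eqref{eq:epoch} holds during stage $k$, with $N=2^k$ and with the stored error $d_k$ of each pair in place of $e_{i,j}(N)$. By~\eqref{eq:bad} and Lemma~\ref{lem:lazy}, the ordinary rounds, including the first epoch, cost
\[
O(nm)+4m\cdot2\cdot2nm\cdot O(1/\kappa)=O(n^2m^2/\rho).
\]

\emph{Number of updating phases.} There is at most one phase per stage. A phase at stage $k\ge1$ requires that some participant $i$ has different rankings in stages $k-1$ and $k$. For that to happen, $i$ must refresh a score, or change its separation status, or be separated in both stages with different orders.

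By~\eqref{eq:sep}, the status of $i$ at a good stage is determined by $k$ unless $2b_{2^k}<\Delta_i\le6b_{2^k}$. Since $b_{2N}^2\le\frac34b_N^2$, only $O(1)$ stages lie in this window. At good stages before the window $i$ is not separated, and at good stages after it $i$ is separated. At all good stages where $i$ is separated, it has the same true ranking. The expected number of bad stages is $O(1)$. Hence the last two causes occur $O(1)$ times per participant in expectation. With Lemma~\ref{lem:lazy}, the expected number of phases is $O(nm\log(1/\kappa))$.

Each phase, with its alarm round, lasts $O(m\log2m)$ rounds of instability at most $n$. The phases cost $O(n^2m^2\log(2m)\log(2n/\rho))$ in total. This proves the bound on $R(T)$.

\emph{Stable regret.} Let $\Delta>0$. In every good stage with $2^k\ge N_\Delta$, all rankings are true, so every ordinary round plays $\mu^*$. The expected number of other ordinary rounds is $O(mN_\Delta)$. Once $2^{k-1}\ge N_\Delta$, a phase at stage $k$ requires stage $k-1$ or stage $k$ to be bad. The expected number of phases is therefore $O(\log2N_\Delta)$. Altogether,
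\[
\overline R_a(T)=O\bigl(mN_\Delta+m\log(2m)\log(2N_\Delta)\bigr)=O\bigl(m\Delta^{-2}\log^2(2m/\Delta)\bigr).\tag*{\qed}
\]

\section{Optimality of the Results}\label{app:opt}

All instances in this section have independent impressions. We use $\mathrm{kl}(\frac12,\frac12+\delta)\le4\delta^2$ and $\mathrm{kl}(\frac12+\delta,\frac12)\le4\delta^2$ for $0\le\delta\le\frac14$, where $\mathrm{kl}$ is the divergence between Bernoulli laws.

\subsection{Informative Interviews and a Second Interview Are Necessary}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $T\ge m\ge32$, $n\le m$ and $\rho\in[0,1]$. For every centralized algorithm with at most two interviews per agent per round, some market has
\[
R(T)\ge c\min\{nm/\rho,\ n\sqrt{mT}\}.
\]
Moreover, for every $\rho$, some market has $R(T)\ge c\,n\sqrt{mT}$ if either (a) the algorithm's matchings do not depend on the current round's impressions, or (b) $n=1$ and the algorithm uses at most one interview per round.
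\end{theorem}

\begin{proof}
We adapt the planted-arm argument of~\cite{ACFS02}. Take $\lceil n/2\rceil$ agents and assign them distinct firms $\pi(a)$ uniformly at random. Both impressions of each planted pair $(a,\pi(a))$ are Bernoulli$(p+\varepsilon)$. All other impressions are Bernoulli$(p)$. We use two settings:
\[
\text{(I)}\ \ p=\tfrac12,\ \ \varepsilon\le\tfrac14,\ \ t_0=\frac m{512\varepsilon^2};\qquad\qquad
\text{(II)}\ \ p=0,\ \ \varepsilon=1,\ \ t_0=\frac m{16}.
\]
In both, $t_0\ge1$.

We claim that in each round $t\le t_0$, a planted agent $a$ is matched to $\pi(a)$ with probability at most $\frac12$. Condition on the other planted pairs. Then $\pi(a)$ is uniform on a set $G$ of at least $m/2$ firms. Let $P_f$ be the law of the first $t$ rounds when $\pi(a)=f$, and let $P_0$ be the law when $a$ is not planted. Let $L_f$ count the interviews of $(a,f)$ in these rounds. Averaged over $f\in G$, we have $\E_0L_f\le4t/m$, and the $P_0$-probability that $a$ is matched to $f$ in round $t$ is at most $1/|G|\le\frac14$.

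In setting (I), give the algorithm both impressions and both independent reward draws at every interview. The chain rule gives $\mathrm{KL}(P_0,P_f)\le16\varepsilon^2\,\E_0L_f$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $\sqrt{32\varepsilon^2t/m}\le\frac14$. In setting (II), the two processes agree until $(a,f)$ is interviewed, so the average distance is at most $4t/m\le\frac14$. This proves the claim.

Fix $\pi$, and let $x_a$ be the probability, given the past, that $a$ is matched to $\pi(a)$ in the current round. Both members of the pair have
\[
U_i\le p+\varepsilon x_a+\beta .
\]
In setting (I) we may take $\beta=\rho/2$, since an impression exceeds its mean by at most $\frac12$. In setting (II), and in case (a), we may take $\beta=0$. The planted pairs are disjoint, so $\Inst\ge\sum_a(\varepsilon(1-x_a)-\beta)$. If $\beta\le\varepsilon/4$ and $t_0\le T$, averaging over $\pi$ gives a market with
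\[
R(T)\ge\lfloor t_0\rfloor\,n\varepsilon/8\ge t_0\,n\varepsilon/16 .
\]

For $\rho\le\frac18$, use (I) with $\varepsilon=\max\{2\rho,\sqrt{m/(512T)}\}$. This gives $R(T)\ge nm/(8192\varepsilon)$. For $\rho>\frac18$, use (II), which gives $R(T)\ge nm/256$. In case (a), use (I) with $\varepsilon=\sqrt{m/(512T)}$. In case (b), use the same instance, and let $x_a$ be the probability of \emph{interviewing} $\pi(a)$. The claim holds for this event by the same proof. The only pair that can be matched is chosen before the impressions are seen, and rewards are nonnegative, so again $\beta=0$.
\end{proof}

Together with Theorem~\ref{thm:cent}, this shows that the minimax regret is $\Theta(\min\{\sqrt T,1/\rho\})$ for fixed $n$ and $m\ge32$.

\subsection{A Message Within the Round Is Necessary}

Call an algorithm \emph{silent} if each agent chooses her application from the entire past of the market, a shared random seed, private randomness, and her own current impressions only. Firms may choose among their applicants, or defer, by any rule. A silent algorithm may thus be fully centralized between rounds.

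\begin{theorem}\label{thm:silent}
Let $n=m=2$ and $\rho=1$, and let all four pairs interview in every round. For every silent algorithm and every $T$, some market has $R(T)\ge\sqrt T/8000$.
\end{theorem}

\begin{proof}
Put $\gamma=1/200$, $\delta=1/(8\sqrt T)$ and $\varepsilon=2\gamma\delta$. All impressions take the values $\frac12\pm\gamma$. There are two instances, one for each perfect matching. The four impressions on that \emph{planted} matching are high with probability $\frac12+\delta$, and so have mean $\frac12+\varepsilon$. The other four have mean $\frac12$.

Fix an instance, a round and its past. Let $I$ be the instability, $\mu$ the random matching, and $q$ the probability that $\mu$ is not perfect. Put $u_{i,\mu(i)}=0$ if $i$ is unmatched.

\emph{Option value requires failed matches.} Condition also on the shared seed $\omega$, and let $q_\omega$ be the corresponding probability. The two applications are now independent. So the product of the probabilities of the two perfect application profiles equals
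\[
\Pr(\text{both apply to }f_1)\,\Pr(\text{both apply to }f_2)\le(q_\omega/2)^2 .
\]
The less likely perfect profile thus has probability at most $q_\omega/2$. If $M_\omega$ is the other one, then $\Pr(\mu\ne M_\omega)\le3q_\omega/2$. The noise $X_{i,j}-u_{i,j}$ is at most $2\gamma$ in absolute value, and it has mean zero along the fixed matching $M_\omega$. Averaging over $\omega$, every participant satisfies
\begin{equation}\label{eq:silent}
U_i\le\E\,u_{i,\mu(i)}+6\gamma q .
\end{equation}

\emph{Failed matches cause instability.} All means are at least $\frac12$. Under an optimal subsidy, the participants with $U_i+\sigma_i\ge\frac12$ therefore meet all four pairs. They must include both agents or both firms. Summing~\eqref{eq:silent} over that side gives
\[
1-I\le(\tfrac12+\varepsilon)(2-q)+12\gamma q\le1+2\varepsilon-0.44\,q .
\]
Hence $6\gamma q\le0.07(I+2\varepsilon)$.

\emph{The planted pair blocks.} Let $x$ be the probability, given the past, that $a_1$ is matched to her planted partner. By~\eqref{eq:silent}, both members of that pair have $U_i\le\frac12+\varepsilon x+6\gamma q$. So $I\ge\varepsilon(1-x)-0.07(I+2\varepsilon)$, that is,
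\[
1.07\,I\ge\varepsilon(0.86-x).
\]
Over $T$ rounds, the divergence between the instances is at most $8T\cdot4\delta^2=\frac12$. Their total variation distance is then at most $\frac12$. The two instances give $a_1$ different planted partners, so the average of $\E x$ over them is at most $\frac34$. The average of $\E I$ is thus at least $\varepsilon/10$ in every round. One instance has $R(T)\ge T\varepsilon/10=\sqrt T/8000$.
\end{proof}

\section{Related Work}\label{app:rel}

\subsection{Bandit Learning in Matching Markets}
The closest work is~\cite{MWXBH26}. From it we take the interview model, round-robin exploration, deferral, and the use of a vacancy to trigger coordination. Its algorithms need neither $\rho>0$ nor a message within the round. Its guarantees concern stable regret and depend on gaps. Some of them use gaps measured from the stable partners, which can be larger than our $\Delta$. Bounded gap-dependent regret from free samples also appears in~\cite{DGP18}.

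Without interviews, stable regret bounds grow with $T$ and depend on gaps~\cite{LMJ20,LRMJ21,KL23}, including recent two-sided results~\cite{CGZ26}. Lin et al.~\cite{LMMP24} treat ties by approximating each agent's best stable utility. Our performance measure follows Jagadeesan et al.~\cite{JWWJS21} and Caragiannis et al.~\cite{CFKV19}. Encoding messages in observable outcomes, as our updating phase does, is standard in multiplayer bandits~\cite{BP19}.

\subsection{Probes and Hints}
The idea that the better of two observed rewards can pay for estimation error is due to Bhaskara et al.~\cite{BGIKM23}. For one learner and $m$ independent arms, they obtain gap-free regret $O(m^2\log T)$ with two probes, and $O(m^2)$ with three probes whose values are observed. Lemma~\ref{lem:option} is in the spirit of their reverse prophet inequalities. Guan~\cite{Guan26} studies minimax rates for the single-learner problem, and we claim nothing new for one learner. Hints for several agents with a welfare objective are studied in~\cite{MWZZH25}. What is new here is a way to distribute option value among competing participants so that no pair blocks.

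\subsection{Interviews and Duplicated Edges}
Work on interim stability~\cite{ACRS25,BGR26} considers a single matching, known priors, and stability after the interviews. We consider repeated matching, unknown distributions, and stability before the interviews. Deferred acceptance with capacities is classical; see~\cite{Fle03}. Duplicating edges or positions before running it is a known way to handle ties~\cite{Yok21,LMMP24}. We have not seen the optimistic and pessimistic copies of Lemma~\ref{lem:round} used before.

\section{Future Directions and Open Questions}\label{app:fut}

\begin{itemize}
\item \textbf{Market size.} Over an unbounded horizon, our bounds $\Omega(nm/\rho)$ and $O(n^2m^2/\rho)$ differ by a factor $nm$. The upper bound loses a factor $n$ by polling one participant, and a factor $m$ by exploring all pairs equally.
\item \textbf{Opposed interests within a pair.} Lemma~\ref{lem:option} uses~\eqref{eq:pqd}. We have no bounded guarantee when a good interview for one side tends to be a bad one for the other.
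\item \textbf{Incentives and ex-post stability.} We assume that participants follow the algorithm and honor the announced bit. It is open how much of the guarantee survives if they may misreport, or may rematch after the interviews.
\end{itemize}

\end{document}
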